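\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Short Proofs for Selection Using Algorithmic Rankings\\ with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A firm picks one candidate from a noisy ranking and sees only whether each candidate is ``free'' or ``busy''. Better candidates are more often busy. Donahue, Immorlica and Lucier showed that, under Plackett--Luce noise, a more accurate ranking makes a firm that seeks free candidates weakly more likely to pick a busy one, provided its search window does not grow. We prove this in a few lines, for arbitrary candidate values and any additive noise, without computing the probability of any ranking. The same argument gives their companion results: accuracy can reduce busy picks by a firm that seeks busy candidates, and it can move the chance of picking the top candidate in either direction. We also give a short proof, by a classical interchange, that the first free or first busy candidate is optimal under Mallows or i.i.d.\ log-concave noise, when the busy penalties preserve the order of values. The claimed extension of this last result to all symmetric noise is false.
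\end{abstract}

\section{Introduction}

Suppose you have one interview to offer, and a hiring platform has ranked the applicants for you. You can also see who already has a job. These busy applicants tend to be stronger, but they are harder to recruit, so you take the first free applicant among the top few and fall back on the top applicant if there is none. Now the platform improves its ranking. Will you interview busy applicants more often, or less?

Donahue, Immorlica and Lucier \cite{DIL} introduced this model and showed that the answer is more often. We take this as their main theorem, since it is the result announced in their abstract. It is their Theorem 3 when there is a single high-value candidate, and their Theorem 5 for general values. Their Theorems 4 and 6 are companions about how often the top candidate is picked.

Here is the whole idea of our proof. You pick a busy applicant exactly when everyone in your window is busy. Keep the noise fixed and give the true values more weight. Anyone who enters the window has overtaken everyone who leaves it, so she is at least as good as they are, and hence at least as likely to be busy. The chance that the whole window is busy can therefore only rise. It also rises if the window shrinks.

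\medskip
\noindent\textbf{Motivation:} The proofs in \cite{DIL} treat one high-value candidate through closed forms and a separate inequality for each strategy and outcome. They treat general values through an axiomatic notion of accuracy, which must then be checked for Plackett--Luce. The argument above needs neither step, and it works for any additive noise. The only Plackett--Luce calculation that remains is a check that their particular selection rule has a shrinking window.

Appendix D of \cite{DIL} also uses the words ``main theorem'' for their Theorem 7, on the optimality of the first free or first busy candidate, so we prove that result as well. Our proof covers Mallows rankings and i.i.d.\ log-concave noise, including Gumbel and Gaussian, with order-preserving busy penalties.

Two broader claims that accompany these theorems in \cite{DIL} are not proved here, because they are false. Theorem 7 does not hold for all symmetric noise, and Theorem 5 does not hold under the axiomatic notion of accuracy alone. We give a counterexample to each.

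\medskip
\noindent\textbf{Summary:} Section \ref{sec:model} sets up the model and Section \ref{sec:related} discusses earlier work. Sections \ref{sec:strategy} and \ref{sec:welfare} treat strategy and welfare with one high-value candidate. Section \ref{sec:beyond} allows general values and contains the key step, Lemma \ref{lem:exchange}. Section \ref{sec:discuss} concludes. The appendices contain all proofs, none of which uses a result of \cite{DIL}.

\section{Model, notation, and assumptions}\label{sec:model}

\noindent\textbf{Model and notation:} There are $N\ge2$ candidates with values $v_1\ge\dots\ge v_N\ge0$. Candidate $a$ is free with probability $p_a$, independently of the other candidates and of the ranking. We assume that
\begin{equation}\label{eq:order}
v_a\ge v_b\quad\Longrightarrow\quad p_a\le p_b .
\end{equation}
A ranking $\sigma$ places candidate $\sigma_i$ in position $i$. The firm sees only the status vector $s$, where $s_i=1$ if $\sigma_i$ is free and $s_i=0$ otherwise, and it picks one position. Picking candidate $a$ yields $v_a$ if she is free and $v_a/\gamma_a$ if she is busy, where $\gamma_a\ge1$. In \cite{DIL} it is also assumed that $\E[v_{\sigma_i}]$ decreases in $i$. Our positive results do not need this, and our counterexamples satisfy it.

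\medskip
\noindent\textbf{Permutation distribution:} A \emph{random utility model} (RUM) sorts the candidates by decreasing score $tv_a+\epsilon_a$, breaking ties by index. The noise vector $\epsilon$ may have any joint distribution, and $t>0$ is the reciprocal of the noise scale.

\begin{definition}[Increased accuracy]
A RUM becomes \emph{more accurate} when $t$ increases and the distribution of $\epsilon$ stays fixed.
\end{definition}

The Plackett--Luce model is the RUM with i.i.d.\ standard Gumbel noise, and for it this is Definition 1 of \cite{DIL}. We use one standard fact about this model \cite{Luce,Plackett,Yellott}: its ranking can be drawn from the top down, with each remaining candidate $a$ coming next with probability proportional to $e^{tv_a}$.

For strict inequalities, we call a RUM instance \emph{regular} if $0<p_1<p_N<1$ and $\epsilon$ has an everywhere positive joint density, as it does under Plackett--Luce.

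In the \emph{Mallows model}, $P[\sigma]$ is proportional to $\phi^{\mathrm{inv}(\sigma)}$. Here $0<\phi\le1$, and $\mathrm{inv}(\sigma)$ counts the pairs $a<b$ with $b$ ranked above $a$.

\medskip
\noindent\textbf{Firm strategy:} A \emph{first-free} firm with \emph{window} $k$ picks the highest-ranked free candidate among the top $k$, or the top candidate if there is none. A \emph{first-busy} firm does the same with ``busy'' in place of ``free''.

\medskip
\noindent\textbf{Superstar model:} This is the case $v_1>v_2=\dots=v_N$ and $0<p_1<p_2=\dots=p_N<1$. We write $P[\sigma^j]$ for the probability that candidate 1 is in position $j$.

\section{Related work}\label{sec:related}

The model and the phenomena we study are due to \cite{DIL}, and we know of no other proof of their welfare theorems. The idea closest to ours appears in the work of Kleinberg and Raghavan on algorithmic monoculture \cite{KR}. They observe that contracting noisy scores toward the true values can correct inversions but cannot create them, and they show that accuracy raises the expected value of the top candidate in a RUM. Lu and Smits \cite{LS} show that, at a fixed selection rate, less noise shifts the distribution of selected values upward. The coupling in Lemma \ref{lem:exchange} is thus a known one. Our contribution is to apply it to the whole top-$k$ set, realization by realization. This is needed because the quantity of interest is a product over that set, which the chances of individual candidates do not determine.

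The strategy theorem rests on a different tradition. The fact that correcting an inversion makes a ranking more likely, under a monotone likelihood ratio, goes back to Savage \cite{Savage} and to Hollander, Proschan and Sethuraman \cite{HPS}. Noothigattu et al.\ \cite{Noothigattu} call a version of it swap-dominance, and Song et al.\ \cite{Song} use it for Mallows and Plackett--Luce rankings. Kleinberg, Sinanaj and Tardos \cite{KST} establish it for Mallows rankings and, through Schur-concavity, for log-concave noise. The observation that exchanging two candidates of equal status preserves the likelihood of $s$ is from \cite{DIL}. Our proof of Theorem \ref{thm:first} compresses these arguments into one conditioning step, and we claim no new idea for it.

\section{Superstar: selection strategies}\label{sec:strategy}

We first recall the selection rule in Algorithm 1 of \cite{DIL}. Set
\[
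R=\frac{p_2(1-p_1)}{p_1(1-p_2)}\cdot\frac{v_1/\gamma_1-v_2}{v_1-v_2/\gamma_2}.
\]
If $R\le1$, the firm uses first-free and sets $\theta=1/R$, with $1/0=\infty$. If $R>1$, it uses first-busy and sets $\theta=R$. Its window is the largest $j$ with $P[\sigma^1]/P[\sigma^j]\le\theta$, or $1$ if there is no such $j$. Note that $R$ and $\theta$ do not depend on accuracy. We need only the following facts about this rule, the first of which is Lemma 2 of \cite{DIL}.

\begin{lemma}\label{lem:window}
In the superstar model with Plackett--Luce noise, the window is nonincreasing in $t$. If $R>0$ and $R\ne1$, it equals $N$ for all small $t$ and $1$ for all large $t$.
\end{lemma}

\section{Superstar: welfare implications}\label{sec:welfare}

We now turn to how often the firm picks a busy candidate, and how often it picks the top-ranked one. The next theorem contains Theorems 3 and 4 of \cite{DIL}.

\begin{theorem}\label{thm:superstar}
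Consider the superstar model with Plackett--Luce noise and a firm using the rule of Section~\ref{sec:strategy}.
\begin{enumerate}
\item If $R\le1$ (first-free), increasing $t$ weakly increases the probability of a busy pick. The increase is strict unless the window is $N$ both before and after.
\item If $R>1$ (first-busy), the probability of a busy pick is strictly smaller for all large $t$ than for all small $t$.
\item If $0<R<1$, the probability of picking the top candidate is strictly decreasing for small $t$ and equals $1$ for large $t$. Thus accuracy can both lower and raise it.
\end{enumerate}
The weak increase in part 1 also holds for any change of ranking distribution that weakly raises every ratio $P[\sigma^1]/P[\sigma^j]$ and every sum $\sum_{j\le k}P[\sigma^j]$.
\end{theorem}

The last sentence covers the axiomatic notion of accuracy for the superstar model in \cite[Definition 3]{DIL}. Parts 2 and 3 are not vacuous: when $v_2=0$, varying $\gamma_1$ puts $R$ on either side of $1$. They show that the effects occur for every $N$ and throughout these parameter ranges, so no numerical example is needed.

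\section{Beyond superstar}\label{sec:beyond}

From here on the values are arbitrary.

\subsection{Welfare}\label{sec:beyondwelfare}

Let $T_k(t)$ be the set of the top $k$ candidates at accuracy $t$. The probabilities that they are all busy and that they are all free are
\[
B_k(t)=\E\prod_{a\in T_k(t)}(1-p_a),\qquad F_k(t)=\E\prod_{a\in T_k(t)}p_a .
\]
All of the welfare results follow from the monotonicity of these two quantities.

\begin{lemma}\label{lem:exchange}
In any RUM, $B_k(t)$ is nondecreasing in $t$ and $F_k(t)$ is nonincreasing in $t$. Both are nonincreasing in $k$, and both are constant in $t$ when $k=N$. In a regular instance, the monotonicity in $k$ is strict, and so is the monotonicity in $t$ when $k<N$.
\end{lemma}

The first consequence is the main theorem in its general form \cite[Theorem 5]{DIL}.

\begin{theorem}\label{thm:busy}
In any RUM, suppose that accuracy rises from $t$ to $t'>t$ while the window changes from $k$ to $k'\le k$.
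\begin{enumerate}
\item Under first-free, the probability of a busy pick weakly increases. In a regular instance it strictly increases unless $k=k'=N$, in which case it is unchanged.
\item Under first-busy, it weakly increases if $k'=k$. In a regular instance it strictly decreases if $k'<k=N$.
\end{enumerate}
\end{theorem}

The second consequence is an exact formula for the chance of picking the top candidate, which yields \cite[Theorem 6]{DIL}.

\begin{theorem}\label{thm:top}
In any RUM, a firm with window $k$ picks the top candidate with probability $1-B_1(t)+B_k(t)$ under first-free and $1-F_1(t)+F_k(t)$ under first-busy. In a regular instance:
\begin{enumerate}
\item At fixed accuracy, this probability is strictly decreasing in $k$, and it equals $1$ at $k=1$.
\item At $k=N$, it is strictly decreasing in $t$ under first-free and strictly increasing in $t$ under first-busy.
\end{enumerate}
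\end{theorem}

\subsection{Strategy}\label{sec:beyondstrategy}

Next, we ask when the firm can ignore everyone but the first free and the first busy candidate \cite[Theorem 7]{DIL}. Say that the penalties \emph{preserve order} if $v_a\ge v_b$ implies $v_a/\gamma_a\ge v_b/\gamma_b$. A common penalty $\gamma$, which is the case treated by the proof in \cite{DIL}, has this property. Some such condition is necessary: under Plackett--Luce with $N=2$, $v_1>v_2$ and $v_1/\gamma_1<v_2/\gamma_2$, the second of two busy candidates is the better pick.

\begin{theorem}\label{thm:first}
\leavevmode
\begin{enumerate}
\item There is an instance with a common penalty and strictly decreasing $\E[v_{\sigma_i}]$ in which, for some status vector, the second free candidate is the unique optimal pick.
\item Suppose the penalties preserve order, and the ranking comes from the Mallows model or from a RUM with i.i.d.\ noise whose density is log-concave. Then, for every status vector of positive probability, the first free or the first busy candidate is an optimal pick.
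\end{enumerate}
\end{theorem}

Part 2 includes Gaussian, Laplace and logistic noise. It also includes Plackett--Luce, since the Gumbel log-density $-x-e^{-x}$ is concave.

\subsection{Limits of the assumptions}\label{sec:limits}

The two lemmas here are not used in any other proof. They explain why we do not adopt two broader hypotheses from \cite{DIL}.

First, Lemma 6 of \cite{DIL} would extend Theorem \ref{thm:first}(2) to all symmetric noise. Its proof conditions on the gap between two scores, but this gap does not determine where the other scores fall relative to the two.

\begin{lemma}\label{lem:symmetric}
For every common penalty $\gamma\ge1$, there is a four-candidate RUM with smooth, symmetric, single-peaked i.i.d.\ noise and strictly decreasing $\E[v_{\sigma_i}]$ in which, for some status vector, the second busy candidate is the unique optimal pick.
\end{lemma}

Second, the proof of Theorem 5 in \cite{DIL} passes through their Definition 4, which calls a ranking distribution more accurate under two conditions:
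\begin{itemize}
\item[(i)] If $\tilde\sigma$ arises from $\sigma$ by exchanging the top candidate with a worse one in position $j>2$, then $P[\sigma]/P[\tilde\sigma]$ increases with accuracy and with $j$.
\item[(ii)] If a candidate's chance of being in the top $k$ falls, then so does that of every worse candidate.
\end{itemize}
That proof rewrites $B_k$ in terms of the individual chances in (ii), which do not determine it. Theorem \ref{thm:busy} shows that the conclusion is nevertheless correct for Plackett--Luce, the model for which it is stated.

\begin{lemma}\label{lem:axioms}
There is a change of ranking distribution on four candidates that satisfies (i) and (ii) and strictly lowers the probability of a busy pick under first-free with window $2$. Both distributions have strictly decreasing $\E[v_{\sigma_i}]$.
\end{lemma}

\section{Discussion}\label{sec:discuss}

\noindent\textbf{Welfare:} In a RUM, the effect of accuracy on busy picks has one source: raising $t$ exchanges members of the window for better candidates. The shape of the noise plays no role, and the noise terms need not be independent.

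\medskip
\noindent\textbf{Firm's strategy:} The shape of the noise does matter for which candidate is optimal. Log-concave i.i.d.\ noise keeps candidates of equal status in the right order, while symmetric single-peaked noise need not.

\medskip
\noindent\textbf{Extensions:} We have not revisited the results of \cite{DIL} on the firm's own utility or on the approximation error of their algorithms. It would be interesting to know whether similar exchanges simplify those as well.

\appendix

\section{Proofs for Section \ref{sec:strategy}}

\begin{proof}[Proof of Lemma \ref{lem:window}]
Let $w=e^{t(v_1-v_2)}$. Drawing the ranking from the top down gives
\[
P[\sigma^j]=\frac{w}{w+N-j}\prod_{i=1}^{j-1}\frac{N-i}{w+N-i},
\qquad\text{so}\qquad
\frac{P[\sigma^1]}{P[\sigma^j]}=\prod_{i=1}^{j-1}\Bigl(1+\frac{w-1}{N-i}\Bigr).
\]
Each factor on the right increases from $1$ to $\infty$ as $t$ runs from $0$ to $\infty$, while $\theta$ is fixed. This gives the first claim. It also gives the second, because $1<\theta<\infty$ when $R>0$ and $R\ne1$.
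\end{proof}

\section{Proofs for Sections \ref{sec:welfare} and \ref{sec:beyondwelfare}}

We prove the general results first and then specialize to the superstar model.

\begin{proof}[Proof of Lemma \ref{lem:exchange}]
Use the same noise vector at two accuracies $t<t'$. If $a$ enters the top $k$ and $b$ leaves it, then
\[
tv_a+\epsilon_a\le tv_b+\epsilon_b
\qquad\text{and}\qquad
t'v_a+\epsilon_a\ge t'v_b+\epsilon_b .
\]
Subtracting gives $v_a\ge v_b$, so $p_a\le p_b$ by \eqref{eq:order}. As many candidates enter as leave. Hence $\prod_{a\in T_k}(1-p_a)$ can only rise and $\prod_{a\in T_k}p_a$ can only fall, and we take expectations. Increasing $k$ by one multiplies each product by a factor in $[0,1]$. For $k=N$, the products run over all candidates and do not depend on $t$.

In a regular instance every factor lies in $(0,1)$, which gives strictness in $k$. For strictness in $t$, let $k<N$ and note that $p_1<p_N$ forces $v_1>v_N$. Consider the noise vectors for which
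\[
t(v_1-v_N)<\epsilon_N-\epsilon_1<t'(v_1-v_N)
\]
and, at both accuracies, $k-1$ fixed other candidates score strictly above both $1$ and $N$ while the rest score strictly below both. These vectors form a nonempty open set, which has positive probability. On it, the only change in the top $k$ is that $1$ replaces $N$, so both products change strictly.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:busy}]
A first-free firm picks a busy candidate exactly when its whole window is busy. By Lemma \ref{lem:exchange},
\[
B_k(t)\le B_k(t')\le B_{k'}(t').
\]
In a regular instance, the first inequality is strict if $k<N$ and the second is strict if $k'<k$. Both are equalities if $k=k'=N$.

A first-busy firm picks a busy candidate unless its whole window is free, so it does so with probability $1-F_k(t)$. This is nondecreasing in $t$. In a regular instance with $k'<N$, we have $1-F_{k'}(t')<1-F_N(t')=1-F_N(t)$.
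\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:top}]
A first-free firm passes over the top candidate exactly when she is busy but the whole window is not. This has probability $B_1(t)-B_k(t)$. For first-busy, the same reasoning gives $F_1(t)-F_k(t)$. Both parts now follow from Lemma \ref{lem:exchange}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:superstar}]
The instance is regular, and Lemma \ref{lem:window} describes the window. Parts 1 and 2 are then the two parts of Theorem \ref{thm:busy}, and part 3 follows from Theorem \ref{thm:top}.

For the last sentence, raising the ratios cannot enlarge the window. The product defining $B_k$ takes only two values, the larger when candidate 1 is in the top $k$, so raising $\sum_{j\le k}P[\sigma^j]$ raises $B_k$. Since $B_k$ is nonincreasing in $k$ for any ranking distribution, the weak increase follows.
\end{proof}

\section{Proofs for Sections \ref{sec:beyondstrategy} and \ref{sec:limits}}

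\begin{proof}[Proof of Theorem \ref{thm:first}]
\textbf{Part 1:} We use the construction of \cite{DIL} with simpler numbers. Let $v=(3,2,0)$ and $p=(\frac14,\frac12,\frac12)$. Let $\sigma$ be $(1,2,3)$ with probability $\frac34$ and $(3,2,1)$ otherwise. The expected values by position are $\frac94>2>\frac34$. The status vector $(1,1,0)$ has likelihood $\frac1{16}$ under the first ranking and $\frac3{16}$ under the second, so it makes them equally likely. The expected utilities are then $\frac32$, $2$ and $\frac3{2\gamma}$.

\medskip
\noindent\textbf{Part 2:} Fix positions $i<j$ with $s_i=s_j$. It suffices to show that $i$ is at least as good a pick as $j$. Tell the firm which two candidates $a<b$ occupy these positions, without saying in which order, and who occupies every other position. In a RUM, also reveal the sorted scores $x_1>\dots>x_N$. Two rankings remain: $\sigma$, with $a$ in position $i$, and $\tilde\sigma$, with $a$ in position $j$. Since $s_i=s_j$, they assign each candidate the same status, so observing $s$ does not change their odds. These odds weakly favor $\sigma$:
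\begin{itemize}
\item In a RUM with noise density $f$, the pair $(\sigma,x)$ has density $\prod_\ell f(x_\ell-tv_{\sigma_\ell})$. The odds are therefore
\[
f(x_i-tv_a)\,f(x_j-tv_b)\quad:\quad f(x_i-tv_b)\,f(x_j-tv_a).
\]
The two arguments on the left lie between the two on the right and have the same sum. By concavity of $\log f$, the left side is at least the right.
\item In the Mallows model, $\tilde\sigma$ has $1+2m$ more inversions than $\sigma$, where $m$ counts the candidates $c$ with $a<c<b$ ranked between positions $i$ and $j$. The odds are $1:\phi^{1+2m}$.
\end{itemize}
Because the penalties preserve order, $a$ yields at least as much utility as $b$ when they have the same status. So position $i$ is at least as good as position $j$ given the revealed information. Averaging over that information completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:symmetric}]
Take $t=1$, $v=(4\gamma,3,2,1)$ and $p=(\delta^2,\frac12,\frac12,\frac12)$. Each noise term is a centered Gaussian that is \emph{narrow} (standard deviation $\delta$) with probability $1-\delta$ and \emph{wide} (standard deviation $1/\delta$) with probability $\delta$. The resulting density is smooth, symmetric and single-peaked. We let $\delta\to0$ with $\gamma$ fixed. The ranking is correct with probability tending to $1$, so $\E[v_{\sigma_i}]$ is strictly decreasing for small $\delta$.

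By Chebyshev's inequality and a union bound, outside an event of probability $O(\delta^2)$ at most one term is wide and every narrow term is less than $\frac12$ in absolute value. In that case candidate 1 can be third only if her own term is wide and her score lies in $[\frac12,\frac72]$. The wide density is at most $\delta$, so this too has probability $O(\delta^2)$. Thus she is third with probability $O(\delta^2)$. On the other hand, a wide negative term puts her last with probability at least $(\frac12-o(1))\delta$.

The status vector $(1,1,0,0)$ has likelihood $\delta^2/8$ if she is first or second, and $(1-\delta^2)/8$ otherwise. Given this vector, she is therefore last with probability tending to $1$. The expected utility of the last position tends to $4$, while that of every other position is at most $3+o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:axioms}]
Let $v_1=v_2>v_3=v_4$ and $p_1=p_2<p_3=p_4$. The table gives the distribution of the two positions held by the high-value candidates, before ($P$) and after ($P'$) the change. Candidates of equal value are ordered uniformly at random.
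\[
\begin{array}{c|cccccc}
\text{positions}&\{1,2\}&\{1,3\}&\{1,4\}&\{2,3\}&\{2,4\}&\{3,4\}\\\hline
60P&20&14&8&8&6&4\\
60P'&19&16&10&7&5&3
\end{array}
\]
For $j=3$, the two ratios in (i) rise from $\frac{20}8,\frac84$ to $\frac{19}7,\frac{10}3$. For $j=4$, they rise from $\frac{20}6,\frac{14}4$ to $\frac{19}5,\frac{16}3$. In each distribution, both ratios for $j=4$ exceed both for $j=3$. So (i) holds.

The chances that positions $1,\dots,4$ hold a high-value candidate change from $(42,34,26,18)/60$ to $(45,31,26,18)/60$. Both sequences are strictly decreasing. Their partial sums differ only at $k=1$, where the high-value candidates gain, so (ii) holds.

Finally, put $h=1-p_1$ and $\ell=1-p_3$. The probability that the top two candidates are both busy changes by $(-h^2+2h\ell-\ell^2)/60=-(h-\ell)^2/60<0$.
\end{proof}

\end{document}
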